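# A recursive two-step method for monotone equilibrium problems known only through the players' preferences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies equilibrium problems on a product of $m$ closed convex subsets of Hilbert spaces, one for each player. The bifunction comes from an unknown monotone, convex, Lipschitz-type bifunction by order-preserving distortions, which may differ from player to player and from point to point. The distortions need not be bounded or continuous. Such problems need not be pseudomonotone, and the extragradient method can diverge on them. We propose a deterministic method in which each player uses only its own preferences. When the Lipschitz-type constants and the diameters of the strategy sets are at most one, it reduces the gap of the unknown bifunction to $\varepsilon\le1$ in $(10m/\varepsilon)^{O(\log 2m)}$ rounds, in any dimension. The bound is polynomial for each fixed $m$ and quasi-polynomial in $m$, although the constant in the exponent is very large. In particular, approximate fixed points of a Euclidean nonexpansive self-mapping $T$ of a cube can be found from quasi-polynomially many sign vectors of $x-Tx$.

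**KEYWORDS** Equilibrium problem; monotone bifunction; ordinal information; fixed point; oracle complexity

**MATHEMATICS SUBJECT CLASSIFICATION** 47H05; 47J25; 90C33; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:C\times C\to\mathbb R$. The equilibrium problem (EP), which goes back to Fan [1], asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall\,y\in C.\tag{1}$$
Its solution set is written $EP(f,C)$. Variational inequalities, fixed point problems and Nash games [2] all take this form.

The standard method for pseudomonotone bifunctions satisfying Mastroeni's Lipschitz-type condition [3] is the extragradient method [4]. Xie, Cai and Tan [5] studied an inertial viscosity version whose second step is shortened by a factor $k\in(0,1]$:
$$v_n=\arg\min_{y\in C}\Big\{\tau_nf(u_n,y)+\tfrac12\|y-u_n\|^2\Big\},\qquad w_n=\arg\min_{y\in T_n}\Big\{k\tau_nf(v_n,y)+\tfrac12\|y-u_n\|^2\Big\}.$$
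Here $T_n$ is a half-space. Their analysis rests on the inequality $f(v_n,p)\le0$ for $p\in EP(f,C)$.

Both nonmonotone test operators in [5] are affine monotone operators multiplied by a scalar function. Example 4.3 there is $(R-\|x\|)x$, and Example 4.1 is
$$F(x)=\big(x_1^2+(x_2-1)^2\big)\,(1+x_2,\,-x_1),\qquad x\in[-10,10]^2.$$
The latter is the zero-sum game with cost $x_1(1+x_2)$, in which the marginal costs of both players have been multiplied by the *same* factor. From the viewpoint of the game there is no reason for the factors to agree. Each player may distort its own costs in any order-preserving way without changing the equilibria. However, the inequality $f(v_n,p)\le0$ is then lost. This suggests the following question.

> Can a monotone Lipschitz-type equilibrium problem still be solved at a polynomial rate after each player's part of the bifunction has been distorted in an arbitrary, unknown, order-preserving way?

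Earlier work covers some neighbouring cases. If the values of a monotone Lipschitz operator are available, the optimal number of evaluations for residual $\varepsilon$ has order $1/\varepsilon$ [6,7]. Constant weights, as in Rosen [8], can be absorbed into the inner product. Accelerated methods based on comparisons are known for minimizing a single convex function [9,10], where there is a common objective to decrease.

For several players, the classical method that ignores the distortions is fictitious play [11], a form of the Frank–Wolfe iteration. With adversarial tie-breaking, its convergence exponent deteriorates with the size of a matrix game [12]. Hough proved convergence for monotone $C^1$ operators, with rates on strongly convex sets (see the account in [13]), but a nontrivial product of sets is never strongly convex. Harks [13] obtained the rate $O(1/n)$ on polytopes under a coercivity condition, with constants depending on the instance. We know of no published method with a uniform polynomial rate under arbitrary distortions, or with a complexity bound subexponential in the number of players.

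In this paper we answer the question affirmatively. For $m$ players with bounded strategy sets, our method reduces the gap of the undistorted problem at the rate $N^{-c/\log 2m}$ in the number $N$ of rounds, where $c>0$ is an absolute constant. For unbounded sets, a bound on the distance to a solution suffices. The result also holds under a Hölder-type condition, with $c$ depending on the Hölder exponent. The key step is a self-improvement principle: the error constant of a solver for subproblems can be halved using a number of calls that is polynomial in $m$.

Several ingredients are borrowed. Shrinking the feasible set towards a previous point is the contracting-point step of Doikov and Nesterov [14], and optimization through subproblems on small balls is studied in [15]. The proof uses the fact that, at most scales, the mean of a bounded sequence over one time interval predicts its mean over the next. This idea appears in Drucker [16] and in Qiao and Valiant [17].

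## 2. Preliminaries

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_m$ and $C=C_1\times\dots\times C_m$, where each $C_i\subset\mathcal H_i$ is nonempty, closed and convex. For $x=(x^1,\dots,x^m)$ put
$$|x|_\infty=\max_i\|x^i\|,\qquad |x|_1=\sum_i\|x^i\|,\qquad B(c,r)=\{x:|x-c|_\infty\le r\}.$$
A continuous affine function $\phi$ with gradient $\zeta$ satisfies
$$\max_{B(c,r)}\phi=\phi(c)+r|\zeta|_1.\tag{2}$$

We consider bifunctions of the form
$$f(x,y)=\sum_{i=1}^mf_i(x,y^i),\qquad h(x,y)=\sum_{i=1}^mh_i(x,y^i),$$
where $f_i,h_i:C\times C_i\to\mathbb R$ and $f_i(x,x^i)=h_i(x,x^i)=0$. The bifunction $h$ is said to be:

(i) *monotone* if $h(x,y)+h(y,x)\le0$ for all $x,y\in C$;

(ii) *of Hölder type* with exponent $\nu\in(0,1]$ if there are $c_1,c_2>0$ such that
$$h(u,v)+h(v,w)\ge h(u,w)-c_1\|u-v\|^{1+\nu}-c_2\|v-w\|^{1+\nu},\quad\forall\,u,v,w\in C;\tag{3}$$

(iii) *ordinally equivalent* to $f$ if, for every $i$, $x\in C$ and $y,z\in C_i$,
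$$f_i(x,y)\le f_i(x,z)\iff h_i(x,y)\le h_i(x,z).$$

For $\nu=1$, (3) is the Lipschitz-type condition. A point $x$ solves (1) exactly when $x^i$ minimizes $f_i(x,\cdot)$ on $C_i$ for every $i$. Hence (iii) implies $EP(f,C)=EP(h,C)$.

For $x\in K\subset C$ define
$$\operatorname{gap}_K(x)=\sup_{y\in K}\,\big(-h(x,y)\big)\ge0.$$
A *cell* is a triple $(K,a,r)$ in which $K=K_1\times\dots\times K_m\subset C$ is closed and convex, $r>0$, and $a\in K\subset B(a,r)$.

The next two lemmas are versions of the sandwich theorem and of Minty's lemma.

**Lemma 2.1:** *Let $K$ be convex, $c\in K$, $r>0$, and let $\psi:K\to\mathbb R$ be convex with $\psi\ge-G$ on $K\cap B(c,r)$. Then there is a continuous affine function $\phi$ on $\mathcal H$ such that $\phi\ge-\psi$ on $K$ and $\phi\le G$ on $B(c,r)$.*

**Proof:** The convex set $B(c,r)\times(-\infty,-G]$ has a nonempty interior, which does not meet the epigraph of $\psi$. A closed hyperplane therefore separates the two sets. It is not vertical, because $c\in K\cap\operatorname{int}B(c,r)$. Thus it is the graph of a continuous affine function, which we call $-\phi$. ∎

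**Lemma 2.2:** *Let $h$ satisfy (3) and be convex in its second variable. If $q\in C$ and $h(y,q)\le0$ for all $y\in C$, then $q\in EP(h,C)$.*

**Proof:** Fix $y\in C$ and put $y_s=q+s(y-q)$ for $s\in(0,1)$. From $0=h(y_s,y_s)\le(1-s)h(y_s,q)+sh(y_s,y)$ we get $h(y_s,y)\ge0$. Applying (3) to $(y_s,q,y)$ and letting $s\to0$ gives $h(q,y)\ge-c_2\|y-q\|^{1+\nu}$. This holds for every $y\in C$, and so
$$sh(q,y)\ge h(q,y_s)\ge-c_2s^{1+\nu}\|y-q\|^{1+\nu}.$$
Divide by $s$ and let $s\to0$. ∎

We index a binary tree of depth $d$ by words $\sigma$ in $\{0,1\}$ of length $|\sigma|\le d$. Words of length $d$ are *leaves*. We write $\sigma\preceq t$ if $\sigma$ is a prefix of $t$, and $\sigma\prec t$ if it is a proper prefix. The symbols $\mathbb E$ and $\mathbb P$ refer to a uniformly distributed leaf $t$. The following lemma adapts the classical exponential estimate for the square function of a bounded martingale [18].

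**Lemma 2.3:** *Let $\beta\ge0$, and let $X_\sigma$, $|\sigma|\le d$, lie in the unit ball of a Hilbert space. Suppose that for $|\sigma|<d$,*
$$X_{\sigma0}=X_\sigma-e_\sigma,\qquad X_{\sigma1}=X_\sigma+(1+2\beta)e_\sigma.$$
*Then*
$$\mathbb E\exp\Big(\tfrac14\sum_{\sigma\prec t}\|e_\sigma\|^2\Big)\le2\exp(2\beta^2d).$$

**Proof:** Expanding the squares gives
$$\tfrac12\big(\|X_{\sigma0}\|^2+\|X_{\sigma1}\|^2\big)\ge\|X_\sigma\|^2-2\beta\|e_\sigma\|+\|e_\sigma\|^2\ge\|X_\sigma\|^2+\tfrac12\|e_\sigma\|^2-2\beta^2.$$
Put $U_\sigma=2-\|X_\sigma\|^2\in[1,2]$. Then
$$\tfrac12(U_{\sigma0}+U_{\sigma1})\le U_\sigma\big(1-\tfrac14\|e_\sigma\|^2+2\beta^2\big)\le U_\sigma\exp\big(2\beta^2-\tfrac14\|e_\sigma\|^2\big).$$
Hence the quantity $U_\sigma\exp\big(\frac14\sum_{\sigma'\prec\sigma}\|e_{\sigma'}\|^2-2\beta^2|\sigma|\big)$ is at least the mean of its values at the two children of $\sigma$. Its mean over the leaves is therefore at most $U_\emptyset\le2$. Since $U_t\ge1$, the claim follows. ∎

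## 3. Main results

Throughout this section we assume that $f$ is ordinally equivalent to a bifunction $h$ with the following properties:

(C1) $h$ is monotone;

(C2) $h_i(x,\cdot)$ is convex and lower semicontinuous for every $i$ and $x\in C$;

(C3) $h$ is of Hölder type with exponent $\nu\in(0,1]$ and constants $c_1,c_2$.

The method has no access to $h$, $c_1$ or $c_2$. Its parameters depend only on $m$ and $\nu$:
$$\ell=\frac{32}{\nu^2},\qquad d=\big\lceil256\,\ell^2(2\ell+\ln m)\big\rceil,\qquad\beta=\frac\ell d,\qquad k=\frac1{1+\beta},\qquad\vartheta=e^{-4/\nu}.\tag{4}$$
For fixed $\nu$ we have $d=O(\log2m)$.

---

**Algorithm 1** (the procedure $S_n$, applied to a cell $(K,a,r)$)

**Level $n=0$.** Each player chooses any
$$x^i\in\arg\min\{f_i(a,y):y\in K_i\}.$$
Return $x$. We call this one *round*.

**Level $n\ge1$.**

**Step 1.** For $c\in K$ and $\rho>0$, let $M_0(c,\rho)=S_{n-1}\big(K\cap B(c,\rho),c,\rho\big)$.

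**Step 2.** For $j=1,\dots,d$, define the procedure $M_j(c,\rho)$ by
$$v=M_{j-1}(c,\rho),\qquad w=M_{j-1}\big(kc+(1-k)v,\;k\rho\big),\qquad M_j(c,\rho)=\frac{v+w}2.$$

**Step 3.** Compute $\bar x=M_d(a,2r)$ and return $M_0(\bar x,2\vartheta r)$.

---

**Remark 3.1:**

(1) The algorithm is well defined. The minimizers at level $0$ are those of $h_i(a,\cdot)$, which exist by (C2) and the weak compactness of $K_i$. If $v\in B(c,\rho)$, then
$$B\big(kc+(1-k)v,k\rho\big)=kB(c,\rho)+(1-k)v\subset B(c,\rho).\tag{5}$$
By induction, $M_j(c,\rho)\in K\cap B(c,\rho)$ and $S_n(K,a,r)\in K$.

(2) All operations act blockwise, and the radii are fixed in advance. Thus each player computes its part of every queried point from its own earlier responses.

(3) As in [5], Step 2 consists of a prediction followed by a step shortened by a factor $k$. Here it is essential that $k<1$.

We say that $S_n$ has *accuracy* $\delta$ if, for every cell $(K,a,r)$, every possible output $x$ satisfies $\operatorname{gap}_K(x)\le\delta r^{1+\nu}$.

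**Lemma 3.1:** *The procedure $S_0$ has accuracy $m(c_1+4c_2)$.*

**Proof:** Let $x=S_0(K,a,r)$ and $y\in K$. Ordinal equivalence gives $h(a,x)\le h(a,y)$. Moreover, $\|a-x\|\le\sqrt m\,r$ and $\|x-y\|\le2\sqrt m\,r$. Applying (3) to $(a,x,y)$, we obtain $h(x,y)\ge-m(c_1+4c_2)r^{1+\nu}$. ∎

In Lemmas 3.2–3.5 we suppose that $S_{n-1}$ has accuracy $\delta$, and we examine one run of $S_n(K,a,r)$. Put $D=2r$. The calls made by $M_d(a,D)$ form a binary tree. Let $c_\sigma$, $r_\sigma$ and $x_\sigma$ be the centre, radius and output of the call at the node $\sigma$. Then $(c_\emptyset,r_\emptyset)=(a,D)$ and
$$(c_{\sigma0},r_{\sigma0})=(c_\sigma,r_\sigma),\qquad(c_{\sigma1},r_{\sigma1})=\big(kc_\sigma+(1-k)x_{\sigma0},\,kr_\sigma\big),\qquad x_\sigma=\frac{x_{\sigma0}+x_{\sigma1}}2.\tag{6}$$
Thus $x_\sigma$ is the mean of $x_t$ over the leaves $t\succeq\sigma$. By (5), all these points lie in $K\cap B_\sigma$, where $B_\sigma=B(c_\sigma,r_\sigma)$.

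For each leaf $t$, the accuracy of $S_{n-1}$ and Lemma 2.1 give a continuous affine function $\phi_t$, with gradient $\zeta_t$, such that
$$\phi_t\ge-h(x_t,\cdot)\ \text{ on }K,\qquad\phi_t\le\delta r_t^{1+\nu}\ \text{ on }B_t.\tag{7}$$
By monotonicity, for all leaves $s$ and $t$,
$$\phi_t(x_s)+\phi_s(x_t)\ge0.\tag{8}$$
Using (2), define
$$\Gamma_\sigma(t)=\frac1{r_\sigma}\max_{B_\sigma}\phi_t=|\zeta_t|_1+\frac{\phi_t(c_\sigma)}{r_\sigma},\qquad\Gamma(t)=\Gamma_\emptyset(t).$$
Since $(1-k)/k=\beta$, relations (6) and (7) give
$$\Gamma_{\sigma0}(t)=\Gamma_\sigma(t),\qquad\Gamma_{\sigma1}(t)=\Gamma_\sigma(t)+\frac\beta{r_\sigma}\phi_t(x_{\sigma0}),\qquad\Gamma_t(t)\le\delta r_t^\nu.\tag{9}$$
Taking $s=t$ in (8) gives $\phi_t(x_t)\ge0$. As $|x_t-a|_\infty\le r$, it follows that $\phi_t(a)\ge-r|\zeta_t|_1$. Together with (7) and $K\subset B_\emptyset$, this yields
$$|\zeta_t|_1\le2\Gamma(t),\qquad\operatorname{gap}_K(x_t)\le D\,\Gamma(t).\tag{10}$$

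We first bound $\Gamma$ at every leaf, and then show that its mean is much smaller.

**Lemma 3.2:** *For every leaf $t$, $\Gamma(t)\le e^\ell\delta D^\nu$.*

**Proof:** We prove by induction from the leaves that
$$\Gamma_\sigma(t)\le(1+\beta)^{d-|\sigma|}\delta D^\nu\quad\text{whenever }\sigma\preceq t.$$
For $\sigma=t$ this follows from (9), and so does the induction step when $\sigma0\preceq t$.

Suppose that $\sigma1\preceq t$. Then $x_t\in B_\sigma=B_{\sigma0}$. For every leaf $s\succeq\sigma0$, (8) and the induction hypothesis give
$$-\phi_t(x_s)\le\phi_s(x_t)\le r_\sigma\Gamma_{\sigma0}(s)\le r_\sigma(1+\beta)^{d-|\sigma|-1}\delta D^\nu.$$
Averaging over $s$ gives the same bound for $-\phi_t(x_{\sigma0})$. By (9),
$$\Gamma_\sigma(t)=\Gamma_{\sigma1}(t)-\frac\beta{r_\sigma}\phi_t(x_{\sigma0})\le(1+\beta)^{d-|\sigma|}\delta D^\nu.$$
Finally, $(1+\beta)^d\le e^\ell$. ∎

For each leaf $t$, define the accumulated prediction error
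$$Z_t=2\beta\sum_{\sigma:\ \sigma1\preceq t}e_\sigma,\qquad\text{where}\quad e_\sigma=\frac{x_{\sigma1}-x_{\sigma0}}{2r_\sigma}.$$

**Lemma 3.3:** *We have $|Z_t|_\infty\le2\ell$ for every leaf $t$, and $\mathbb P\big(|Z_t|_\infty>\tfrac14\big)\le4e^{-2\ell}$.*

**Proof:** Both $x_{\sigma0}$ and $x_{\sigma1}$ lie in $B_\sigma$. Hence $|e_\sigma|_\infty\le1$ and $|Z_t|_\infty\le2\beta d=2\ell$.

Put $X_\sigma=(x_\sigma-c_\sigma)/r_\sigma$, so that $|X_\sigma|_\infty\le1$. By (6), $X_{\sigma0}=X_\sigma-e_\sigma$ and
$$X_{\sigma1}=\frac{x_{\sigma1}-c_\sigma}{r_\sigma}+\beta\,\frac{x_{\sigma1}-x_{\sigma0}}{r_\sigma}=X_\sigma+(1+2\beta)e_\sigma.$$
Thus Lemma 2.3 applies in each space $\mathcal H_i$. Let $Q_i(t)=\sum_{\sigma\prec t}\|e^i_\sigma\|^2$. The Cauchy–Schwarz inequality gives
$$\|Z_t^i\|^2\le4\beta^2d\,Q_i(t)=\frac{4\ell^2}d\,Q_i(t).$$
By Markov's inequality and (4),
$$\mathbb P\big(\|Z^i_t\|>\tfrac14\big)\le\mathbb P\Big(Q_i(t)>\frac d{64\ell^2}\Big)\le2\exp\Big(\frac{2\ell^2}d-\frac d{256\ell^2}\Big)\le\frac{4e^{-2\ell}}m.$$
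Summing over $i$ completes the proof. ∎

**Lemma 3.4:** $\ \mathbb E\operatorname{gap}_K(x_t)\le16\,\vartheta^2\delta r^{1+\nu}$.

**Proof:** Sum (9) along the path from the root to $t$, and substitute
$$\phi_t(x_{\sigma0})=\phi_t(x_{\sigma1})-2r_\sigma\langle\zeta_t,e_\sigma\rangle.$$
We obtain
$$\Gamma(t)=\Gamma_t(t)-\sum_{\sigma:\ \sigma1\preceq t}\frac\beta{r_\sigma}\phi_t(x_{\sigma1})+\langle\zeta_t,Z_t\rangle.\tag{11}$$
Fix $\sigma$ with $|\sigma|<d$, and let $I$ be the set of leaves $t\succeq\sigma1$. By (8),
$$\sum_{t\in I}\phi_t(x_{\sigma1})=\frac1{\#I}\sum_{s,t\in I}\phi_t(x_s)\ge0.$$
The sum in (11) therefore has nonnegative mean, and
$$\mathbb E\,\Gamma(t)\le\delta\,\mathbb E\,r_t^\nu+\mathbb E\langle\zeta_t,Z_t\rangle.\tag{12}$$

We estimate the two terms on the right. Since $k^\nu\le1-\nu(1-k)$ and $1-k\ge\beta/2$,
$$\mathbb E\,r_t^\nu=D^\nu\Big(\frac{1+k^\nu}2\Big)^d\le D^\nu e^{-\nu\ell/4}=D^\nu\vartheta^2.\tag{13}$$
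By (10), $\langle\zeta_t,Z_t\rangle\le2\Gamma(t)|Z_t|_\infty$. This is at most $\frac12\Gamma(t)$ when $|Z_t|_\infty\le\frac14$. On the other leaves it is at most $4\ell e^\ell\delta D^\nu$, by Lemmas 3.2 and 3.3, and those leaves have probability at most $4e^{-2\ell}$. Since $\Gamma\ge0$,
$$\mathbb E\langle\zeta_t,Z_t\rangle\le\tfrac12\mathbb E\,\Gamma(t)+16\ell e^{-\ell}\delta D^\nu.\tag{14}$$
As $\ell\ge32$, we have $16\ell e^{-\ell}\le e^{-\ell/4}\le\vartheta^2$. Combining (12)–(14) gives $\mathbb E\,\Gamma(t)\le4\vartheta^2\delta D^\nu$. The claim follows from (10), because $D^{1+\nu}\le4r^{1+\nu}$. ∎

The algorithm cannot evaluate the gap, so it cannot simply select a good leaf. The last call in Step 3 serves this purpose.

**Lemma 3.5:** *The procedure $S_n$ has accuracy $\delta/2$.*

**Proof:** Let $z=M_0(\bar x,2\vartheta r)$ be the output. Since $\bar x=\mathbb E\,x_t$, convexity, monotonicity and Lemma 3.4 give
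$$h(z,\bar x)\le\mathbb E\,h(z,x_t)\le\mathbb E\big(-h(x_t,z)\big)\le16\vartheta^2\delta r^{1+\nu}.$$
For $y\in K$, the point $(1-\vartheta)\bar x+\vartheta y$ lies in $K\cap B(\bar x,2\vartheta r)$. The accuracy of $S_{n-1}$ therefore yields
$$-\delta(2\vartheta r)^{1+\nu}\le h\big(z,(1-\vartheta)\bar x+\vartheta y\big)\le16\vartheta^2\delta r^{1+\nu}+\vartheta h(z,y).$$
Consequently,
$$\operatorname{gap}_K(z)\le(16\vartheta+4\vartheta^\nu)\delta r^{1+\nu}\le20e^{-4}\delta r^{1+\nu}\le\tfrac12\delta r^{1+\nu}.\qquad∎$$

**Theorem 3.1:** *Let $f$ be ordinally equivalent to a bifunction $h$ satisfying (C1)–(C3). Take $a\in C$ and $r>0$, and put*
$$K=C\cap B(a,r),\qquad G=m(c_1+4c_2)r^{1+\nu},\qquad z_n=S_n(K,a,r).$$

(i) *The point $z_n$ is computed in $(2^d+1)^n$ rounds and satisfies $\operatorname{gap}_K(z_n)\le2^{-n}G$. In particular, for $0<\varepsilon\le G$, a point with gap at most $\varepsilon$ is found in at most*
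$$(2G/\varepsilon)^{d+1}$$
*rounds, where $d=O(\log2m)$ for fixed $\nu$.*

(ii) *If $EP(f,C)$ meets $B(a,r/2)$, then*
$$h(z_n,y)\ge-2^{-n}G\Big(1+\frac{2|y-z_n|_\infty}r\Big),\quad\forall\,y\in C.$$

(iii) *If $K=C$, or if $EP(f,C)$ meets $B(a,r/2)$, then every weak cluster point of the bounded sequence $\{z_n\}$ belongs to $EP(f,C)$.*

**Proof:** (i) One run of $S_n$ calls $S_{n-1}$ exactly $2^d+1$ times. The gap estimate follows from Lemmas 3.1 and 3.5. For the last statement, take $n=\lceil\log_2(G/\varepsilon)\rceil$, so that $2^n\le2G/\varepsilon$.

(ii) Let $p\in EP(f,C)\cap B(a,r/2)$. By (i) and Lemma 2.1, there is a continuous affine $\phi$, with gradient $\zeta$, such that $\phi\ge-h(z_n,\cdot)$ on $C$ and $\phi\le2^{-n}G$ on $B(a,r)$. We have $\phi(p)\ge-h(z_n,p)\ge h(p,z_n)\ge0$. Since $B(p,r/2)\subset B(a,r)$, formula (2) gives $\frac r2|\zeta|_1\le2^{-n}G$. It remains to use
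$$-h(z_n,y)\le\phi(y)\le\phi(z_n)+|\zeta|_1|y-z_n|_\infty.$$

(iii) By (i) or (ii) and monotonicity, $\limsup_nh(y,z_n)\le0$ for every $y\in C$. The function $h(y,\cdot)$ is weakly lower semicontinuous, so every weak cluster point $q$ satisfies $h(y,q)\le0$. Lemma 2.2 gives $q\in EP(h,C)=EP(f,C)$. ∎

**Remark 3.2:** The points $z_n$ do not depend on $h$. The estimates therefore hold simultaneously for every $h$ that is ordinally equivalent to $f$ and satisfies (C1)–(C3) with the given $\nu$.

Under strong monotonicity, restarting gives strong convergence at a linear rate.

**Corollary 3.1:** *Suppose in addition that $\nu=1$, that $h(x,y)+h(y,x)\le-\gamma\|x-y\|^2$ on $C$ for some $\gamma>0$, and that $p\in EP(f,C)\cap B(a,r)$. Fix $n$ with $2^n\gamma\ge4m(c_1+4c_2)$, and define*
$$a_0=a,\qquad a_{j+1}=S_n\big(C\cap B(a_j,2^{-j}r),\,a_j,\,2^{-j}r\big).$$
*Then $\|a_j-p\|\le2^{-j}r$ for all $j\ge1$.*

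**Proof:** If $p\in B(a_j,2^{-j}r)$, then $h(p,a_{j+1})\ge0$ and Theorem 3.1(i) give
$$\gamma\|a_{j+1}-p\|^2\le-h(a_{j+1},p)\le\tfrac\gamma4(2^{-j}r)^2.$$
The claim follows by induction. ∎

Next we specialize to variational inequalities and fixed point problems.

**Corollary 3.2:** *Let $A:C\to\mathcal H$ be monotone, with $\|Ax-Ay\|\le L\|x-y\|^\nu$. Let $(Fx)^i=\lambda_i(x)(Ax)^i$ for arbitrary functions $\lambda_i:C\to(0,\infty)$, and put $f(x,y)=\langle Fx,y-x\rangle$. Then the point $z_n$ of Theorem 3.1 is computed from $(2^d+1)^n$ evaluations of $F$, and*
$$\langle Az_n,z_n-y\rangle\le2^{2-n}mLr^{1+\nu},\quad\forall\,y\in C\cap B(a,r).$$
*If $C=\mathcal H$ and $A$ has a zero in $B(a,r/2)$, then $|Az_n|_1\le2^{3-n}mLr^\nu$.*

**Proof:** The bifunction $h(x,y)=\langle Ax,y-x\rangle$ is ordinally equivalent to $f$ and satisfies (C1) and (C2). Moreover,
$$h(u,w)-h(u,v)-h(v,w)=\langle Au-Av,w-v\rangle\le L\|u-v\|^\nu\|v-w\|.$$
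Young's inequality gives (3) with $c_1=\nu L/(1+\nu)$ and $c_2=L/(1+\nu)$, so that $c_1+4c_2\le4L$. Apply Theorem 3.1(i). For the last assertion, let $y$ tend to infinity along rays in Theorem 3.1(ii). ∎

**Corollary 3.3:** *Let $T:[0,1]^m\to[0,1]^m$ be nonexpansive in the Euclidean norm, and let $0<\varepsilon\le1$. A point $z$ with $\|z-Tz\|\le\varepsilon$ can be found from $(3m/\varepsilon^2)^{O(\log2m)}$ queries, each revealing only the signs of the coordinates of $x-Tx$.*

**Proof:** Take $\mathcal H_i=\mathbb R$, $A=I-T$ and $(Fx)^i=\operatorname{sign}(Ax)^i$ in Corollary 3.2. Then $\nu=1$ and $c_1=c_2=1$. Let $a$ be the centre of the cube and $r=1/2$, so that $K=C$ and $G=5m/4$. Since $\|z-Tz\|^2=-h(z,Tz)\le\operatorname{gap}_C(z)$, it suffices to apply Theorem 3.1(i) with $\varepsilon^2$ in place of $\varepsilon$. ∎

In Corollary 3.3 every set $K_i$ is an interval, and a round merely selects endpoints. For comparison, general Lipschitz self-mappings of the cube require exponentially many evaluations in $m$, even when their exact values are revealed [19].

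## 4. Examples

**Example 4.1:** Consider a game with bounded strategy sets and differentiable costs $J_i$, each convex in $x^i$. Suppose that $A=(\nabla_{x^i}J_i)_{i=1}^m$ is monotone and Lipschitz. Player $i$ perceives its cost as $\psi_i(J_i(x),x^{-i})$, where $x^{-i}$ denotes the other players' strategies and $\psi_i$ has a positive derivative in its first variable. The perceived marginal costs have the form required in Corollary 3.2. If $C\subset B(a,r)$, convexity gives
$$\sum_{i=1}^m\Big(J_i(z_n)-\min_{y\in C_i}J_i(y,z_n^{-i})\Big)\le2^{2-n}mLr^2.$$
Thus $z_n$ is an approximate Nash equilibrium for the original costs, with a bound independent of the $\psi_i$.

**Example 4.2:** We show that the method of [5] does not extend to this class. On $C=\mathbb R^2$, write $x=(x_1,x_2)$ and let
$$Ax=(x_2,-x_1),\qquad Fx=(\lambda_1x_2,-\lambda_2x_1),\qquad\lambda_1=1-\frac{x_1x_2}{\|x\|^2},\qquad\lambda_2=1+\frac{x_1x_2}{\|x\|^2},$$
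with $\lambda_i(0)=1$. The multipliers lie in $[\frac12,\frac32]$. The operator $F$ is positively homogeneous and smooth away from its only zero $0$, hence Lipschitz. Since $\langle Fx,x\rangle=-2x_1^2x_2^2/\|x\|^2$, it is not pseudomonotone.

Run [5, Algorithm 4] on $F$ from $t_1\ne0$. In the notation of that paper, take $T=I$, $g=0$, $\theta_n=0$, $\beta_n=(1-\alpha_n)/2$ and any $k\in(0,1]$. If the initial step $\tau$ is small, the adaptive rule never changes it, and
$$t_{n+1}=(1-\alpha_n)\Psi t_n,\qquad\Psi x=x-\tfrac12k\tau F(x-\tau Fx).$$

In polar coordinates $(\varrho,\varphi)$, the flow $\dot x=-Fx$ satisfies $\dot\varrho/\varrho=\frac12\sin^22\varphi$ and $\dot\varphi=\Omega(\varphi)$, where $\Omega=\lambda_2\cos^2\varphi+\lambda_1\sin^2\varphi\ge\frac12$. Choose $b>0$ so that
$$\chi'(\varphi)=\frac{b-\frac12\sin^22\varphi}{\Omega(\varphi)}$$
has a $2\pi$-periodic primitive $\chi$. Then $V=\ln\varrho+\chi(\varphi)$ satisfies $\langle\nabla V,-F\rangle=b$.

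Taylor's formula on the unit circle, together with homogeneity, gives $V(\Psi x)-V(x)=\frac12k\tau(b+O(\tau))$ uniformly for $x\neq0$. For all sufficiently small $\tau$, therefore,
$$V(t_{n+1})\ge V(t_n)+\tfrac14k\tau b+\ln(1-\alpha_n).$$
As $\alpha_n\to0$, we get $\|t_n\|\to\infty$, although the viscosity term points at the solution. On the same problem, Corollary 3.2 with $r\ge2|a|_\infty$ gives $z_n\to0$ at a polynomial rate in the number of evaluations.

## 5. Conclusions

We have shown that the players' preferences alone suffice to solve a monotone, convex, Hölder-type equilibrium problem on a bounded product set at a polynomial rate. The exponent in the complexity bound grows only logarithmically with the number of players and does not depend on the dimensions of their spaces.

The result is a complexity bound and does not yet give a practical method, since the parameters (4) yield $d>10^7$. We do not know the best exponent, or whether it must grow with $m$. We also leave open strong convergence without strong monotonicity, and the extension to the common solutions of equilibrium and fixed point problems considered in [5].
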